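# Minimax Rates for Ill-Conditioned Two-Gaussian Mixtures with Out-of-Domain Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much out-of-domain unlabeled data can help in classifying a symmetric mixture of two Gaussians in $\mathbb R^d$ with an unknown common covariance. The learner receives $m$ labeled samples, and $n$ unlabeled samples from an arbitrary distribution within a known Wasserstein distance $\alpha$ of the mixture. Each class has standard deviation at least $\ell$ across the Bayes boundary. The covariance eigenvalues are bounded below by $\lambda_1\le\dots\le\lambda_d$, which may be any numbers in $[0,\ell^2]$. At constant class separation, and apart from a term exponentially small in $m$, the minimax excess risk of linear classifiers is of order
$$\min\Big\{1,\ \frac dm,\ \frac dn+\min_{0\le k<d}\Big(\frac km+\frac{\alpha^2}{\lambda_{k+1}+\alpha\ell}\Big)\Big\}.$$
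For the angular error we obtain the rate at every separation, with absolute constants. The cost of the shift is therefore quadratic for well-conditioned mixtures and linear in the worst case. Using both samples can square the error attainable from either one, and can do no better. For a quadratic transport cost, constant separation and $m\gtrsim d$, a polynomial-time method attains the rate up to an additive $O(1/m)$ with probability 0.9. Finally, we give a mixture of constant condition number on which the Robust Self-Supervised training of Saberi et al. needs $\Omega(d)$ labels, even with infinitely many in-domain unlabeled samples.

## 1 Introduction

Unlabeled data are cheap, but they are seldom collected under the same conditions as the data one wants to classify. A practitioner who holds a few labels and a large, slightly shifted pool needs to know what the pool is worth and what the labels should be used for.

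Saberi et al. (2024) formalized this question by bounding the Wasserstein distance $\alpha$ between the two feature distributions. They proposed Robust Self-Supervised (RSS) training. For an isotropic mixture of two Gaussians with fixed parameters, their bound on its excess risk has order
$$\Big(\frac dm\Big(\alpha+\sqrt{\frac dn}\Big)\Big)^{1/4}+\frac1{\sqrt m}.$$
Their bound for non-isotropic mixtures also involves the trace, the condition number and the smallest gap between distinct eigenvalues of a covariance matrix. Neither bound comes with a lower bound.

This paper finds the optimal rate in the non-isotropic case. Transport cost is Euclidean, whereas classification error is measured in the geometry of the covariance, and this mismatch drives the answer. Roughly, tilting the Bayes boundary by an angle $t$ toward a feature of standard deviation $\sigma$ moves the distribution by only $t\sigma$. A shift can therefore hide large tilts toward features of low variance. The optimal learner trusts the unlabeled data along the major components and spends its labels on the minor ones.

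Sections 1.1–1.3 cover earlier work, contributions and notation. Section 2 defines the problem, Section 3 describes the estimators, Section 4 states the guarantees, and Section 5 concludes. Proofs are in the appendices.

### 1.1 Prior works

When the mixture is known, labels only have to name the clusters, and their value is exponential (Castelli and Cover, 1995). Ţifrea et al. (2023) found the semi-supervised minimax rate for identity covariance and no shift, under conditions on the sample sizes. At separation $s$ it is $e^{-s^2/2}\min\{s,\,d/(sm+s^3n)\}$, which is the better of the supervised and unsupervised rates. They asked whether semi-supervised learning can improve on both rates at once, and showed that in their model it cannot. Davis, Díaz and Wang (2021) studied clustering with unknown covariance and no shift, and gave evidence of a statistical-computational gap.

Several works allow a shift. Deng et al. (2021) use out-of-domain samples for adversarial robustness in well-separated mixtures. Tian et al. (2022) obtain nearly minimax rates for unsupervised transfer between Gaussian mixtures. They assume eigenvalues bounded above and below, and they assume directly that the discriminant vectors are close. Chao and Dobriban (2023) study minimax estimation under Wasserstein contamination.

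When the source data are *labeled*, two samples are known to be able to beat each one alone. Zhang et al. (2022) give a spectral minimax formula for linear regression, and their estimator also weighs the two samples direction by direction. See also Xiang, Zhou and Yang (2026) and Shabanzadeh, Wu and Mondelli (2026). In our problem the source has no labels and need not belong to any parametric family. The main task is to find which Bayes rules are compatible with a Wasserstein ball of marginals.

We use several classical ideas: minimum-distance estimation (Donoho and Liu, 1988), empirical characteristic functions (Feuerverger and McDunnough, 1981), cubes inscribed in ellipsoids (Donoho, Liu and MacGibbon, 1990), and transport along a velocity field (Benamou and Brenier, 2000). The efficient estimator uses Stein's identity as in non-Gaussian component analysis (Blanchard et al., 2006). That low-density separation can mislead a learner was observed by Ben-David, Lu and Pál (2008).

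### 1.2 Main contributions

(i) Theorem 4.1 gives matching upper and lower bounds over the class of Section 2. They hold for all sample sizes, dimensions $d\ge2$, shifts, separations and eigenvalue profiles, with no logarithmic factors. The estimator is not told the profile, and no eigenvalue gap enters the rate.

(ii) Corollary 4.3 shows that, once a shift is allowed, the question of Ţifrea et al. has a positive answer. Semi-supervised learning can beat both other paradigms by a factor of order $d$. The gain is at most a squaring of the error.

(iii) Theorem 4.4 achieves this gain in polynomial time under a quadratic transport cost. Theorem 4.5 shows that RSS, in the limit $n=\infty$, does not attain the minimax rate for any positive values of its parameters.

### 1.3 Notation and definitions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle u,v\rangle_\Sigma=u^\top\Sigma v$, and $\|v\|_\Sigma^2=\langle v,v\rangle_\Sigma$. Eigenvalues $\lambda_j(\Sigma)$ are listed in increasing order, and $U_k(\Sigma)$ is the span of the first $k$ eigenvectors. The standard normal upper tail is $\bar\Phi$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants.

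For $p\in\{1,2\}$, $W_p(P,Q)$ is the minimum of $(\mathbb E\|X-X'\|^p)^{1/p}$ over couplings of $P$ and $Q$. Note that $W_1\le W_2$.

## 2 Problem definition

Under $P_0$, the label $y$ is uniform on $\{\pm1\}$ and $X\mid y\sim\mathcal N(y\mu,\Sigma)$ with $\Sigma\succ0$. We identify $P_0$ with $(\mu,\Sigma)$. Its *separation* and *Bayes direction* are
$$s_0=\|\mu\|_{\Sigma^{-1}},\qquad w=\Sigma^{-1}\mu/s_0,$$
so that $\|w\|_\Sigma=1$. Its *width* $1/\|w\|$ is the standard deviation of a class along the unit normal to the Bayes boundary. The class centers lie at Euclidean distance $s_0/\|w\|$ from that boundary, so a lower bound on the width is a margin condition.

**Definition 2.1.** For $s,\ell>0$ and a profile $0\le\lambda_1\le\dots\le\lambda_d\le\ell^2$, let
$$\mathcal G(s,\ell,\lambda)=\{(\mu,\Sigma):\ s\le s_0\le2s,\ \ \|w\|\le1/\ell,\ \ \lambda_j(\Sigma)\ge\lambda_j\text{ for all }j\}.$$
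There is no upper bound on the eigenvalues of $\Sigma$, and $\lambda=0$ removes the lower bounds.

The learner observes independent samples $S_0=\{(X_i,y_i)\}\sim P_0^m$ and $S_1=\{X_j'\}\sim P_1^n$. It outputs $\theta$ and predicts $\operatorname{sign}\langle\theta,x\rangle$. Define the angular error
$$L(\theta)=1-\langle\theta,w\rangle_\Sigma/\|\theta\|_\Sigma\in[0,2],\qquad L(0)=1.$$
The misclassification probability is exactly $\bar\Phi(s_0(1-L(\theta)))$. For bounded $s$, the excess risk is therefore within constant factors of $sL(\theta)$. We study
$$\mathfrak M_p=\inf_{\hat\theta}\ \sup\big\{\mathbb E L(\hat\theta):\ P_0\in\mathcal G(s,\ell,\lambda),\ W_p(P_{0,X},P_1)\le\alpha\big\}.$$

The answer is expressed through
$$r=\frac{s}{\sqrt{1+s^2}},\qquad \beta=\frac\alpha{r^4},$$
$$Q_k(\lambda)=\frac k{mr^2}+\frac d{nr^8}+\frac{\beta^2}{\lambda_{k+1}+\beta\ell}\quad(0\le k<d),\qquad Q_d(\lambda)=\frac d{mr^2},$$
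with the convention $0/0=0$.

## 3 Proposed method: Minor-Component Refitting (MCR)

MCR uses the unlabeled sample to choose a subspace, and then runs linear discriminant analysis inside it.

For a subspace $V$ with basis matrix $U$, let $\bar Z$ and $\hat S$ be the sample mean and covariance of the vectors $y_iU^\top X_i$. Put $\mathrm{LDA}(V)=U\hat S^{-1}\bar Z$, replacing $\hat S$ by the identity if it is singular.

The marginal of $P=(\mu,\Sigma)$ has characteristic function $\varphi_P(\theta)=\cos\langle\theta,\mu\rangle\,e^{-\|\theta\|_\Sigma^2/2}$. With $\hat\varphi(\theta)=\frac1n\sum_j\cos\langle\theta,X_j'\rangle$, define
$$\mathcal D(P)=\sup_{\|\theta\|_\Sigma\le1}\big(|\hat\varphi(\theta)-\varphi_P(\theta)|-\alpha\|\theta\|\big).$$
This is the part of the misfit that a shift of size $\alpha$ cannot explain.

**Definition 3.1 (MCR).** Given $s,\ell,\alpha$:

1. Choose $P'=(\mu',\Sigma')\in\mathcal G(s,\ell,0)$ that minimizes $\mathcal D$ to within $n^{-1/2}$. Let $w'$ be its Bayes direction.
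2. Put $\lambda_j'=\min\{\lambda_j(\Sigma'),\ell^2\}$, and let $\hat k\in\{0,\dots,d\}$ minimize $Q_k(\lambda')$.
3. Output $\mathrm{LDA}(V_{\hat k})$, where $V_k=\operatorname{span}(w')+U_k(\Sigma')$.

Since $\mathcal D$ is continuous, Step 1 can be made measurable by searching a countable dense set.

### 3.1 Model optimization: a polynomial-time version

We do not claim that Step 1 is efficient. When there are enough labels for a rough initial classifier, it can be replaced by one ridge regression on pseudo-labels.

**Definition 3.2 (Ridge MCR).** Given $s,\ell,\alpha$ and $k$, split $S_0$ into two halves.

1. On the first half, let $\hat b$ minimize $\sum_i(y_i-\langle b,X_i\rangle)^2$ over $\|b\|\le2r/\ell$. Put $\theta_0=\hat b/(2r)$.
2. Compute $\Gamma=\frac1n\sum_jX_j'X_j'^\top+\beta\ell I$ and $\hat g=\frac1n\sum_jX_j'\sin\langle\theta_0,X_j'\rangle$.
3. On the second half, output $\mathrm{LDA}(V)$ for $V=\operatorname{span}(\theta_0,\Gamma^{-1}\theta_0,\Gamma^{-1}\hat g)+U_k(\Gamma)$.

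A pseudoinverse is used if $\Gamma$ is singular. The procedure requires one convex least-squares problem and standard linear algebra.

## 4 Theoretical guarantees and lower bounds

**Theorem 4.1 (Minimax rate).** Let $d\ge2$, $m,n\ge1$, $\alpha\ge0$ and $p\in\{1,2\}$, and let $s,\ell,\lambda$ be as in Definition 2.1. Then
$$\mathfrak M_p\ \asymp\ \bar\Phi(s\sqrt m)+\min\{1,Q_0(\lambda),\dots,Q_d(\lambda)\}.$$
MCR attains the upper bound for all profiles $\lambda$ simultaneously. The lower bound holds even if $P_1$ is required to be a symmetric mixture of two Gaussians.

The proof is in Appendices B and C. The first term is the cost of naming the clusters. In $Q_k$, the labels pay for $k$ minor components, the unlabeled sample pays for all $d$ dimensions, and the last term is the damage the shift can do in the remaining directions.

The quantity $\beta\ell$ has a simple interpretation. Tilting toward a feature of very small variance would destroy the margin. Tilting toward a feature of large variance is expensive to transport. The most harmful features lie in between, at variance about $\beta\ell$.

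**Corollary 4.2 (Cost of the shift).** Let $s=1$ and $\lambda_1=\dots=\lambda_d$. Then
$$\mathfrak M_p\asymp\bar\Phi(\sqrt m)+\min\Big\{1,\ \frac dm,\ \frac dn+\frac{\alpha^2}{\lambda_1+\alpha\ell}\Big\}.$$
For $\epsilon\le c$, excess risk $\epsilon$ is attainable with $O(\log(1/\epsilon))$ labels if
$$n\ge Cd/\epsilon\qquad\text{and}\qquad\alpha\le c\,(\epsilon\ell+\sqrt{\epsilon\lambda_1}).$$
If $m\le cd/\epsilon$, both conditions are also necessary up to constants.

For comparison, the conditions of Saberi et al. for a dimension-free number of labels in the isotropic model are $\alpha=O(1/d)$ and $n=\Omega(d^3)$. Corollary 4.2 shows that the tolerable shift does not depend on $d$, even without any lower bound on the spectrum.

Next we compare learning paradigms. Let $\mathfrak M^{\rm sup}$ be the minimax value for estimators that use only $S_0$. Let $\mathfrak M^{\rm uns}$ be the value for estimators that use only $S_1$ and are given the better sign, so that their loss is $\min\{L(\hat\theta),L(-\hat\theta)\}$.

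**Corollary 4.3 (The error can be squared, and no more).** In the setting of Theorem 4.1, $\mathfrak M^{\rm sup}\asymp\min\{1,Q_d\}$, $\mathfrak M^{\rm uns}\asymp\min\{1,Q_0\}$, and
$$\mathfrak M_p\ \ge\ c\min\{\mathfrak M^{\rm sup},(\mathfrak M^{\rm uns})^2\}.$$
For $s=\ell=1$, $\lambda=(0,1,\dots,1)$, $\alpha=1/d$, $m=d^2$ and $n=d^3$,
$$\mathfrak M^{\rm sup}\asymp\mathfrak M^{\rm uns}\asymp1/d,\qquad\mathfrak M_p\asymp1/d^2.$$

A single feature of low variance thus separates semi-supervised learning from both alternatives. The next theorem shows that the separation can be realized efficiently.

**Theorem 4.4 (Polynomial time).** Let $P_0\in\mathcal G(s,\ell,\lambda)$, $W_2(P_{0,X},P_1)\le\alpha$ and $m\ge Cd/r^2$. For each $0\le k<d$, with probability at least 0.9, Ridge MCR satisfies
$$L(\hat\theta)\le C(1+s^2)\,Q_k(\lambda)+\frac{C}{mr^2}.$$

The proof is in Appendix E. The remaining case $k=d$ is ordinary LDA.

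Finally, we ask whether RSS itself could attain these rates. For the zero-one loss and the cost $\|x-x'\|^p$, its robust loss at a unit vector $\theta$ is $f_\gamma(y\langle\theta,x\rangle)$, where $f_\gamma(t)=(1-\gamma t_+^p)_+$. With infinitely many in-domain unlabeled samples, RSS minimizes
$$\frac1m\sum_{i=1}^mf_\gamma(y_i\langle\theta,X_i\rangle)+\nu\,\mathbb E_{P_0}f_{\gamma'}(|\langle\theta,X\rangle|)\qquad\text{over }\|\theta\|=1.\tag{1}$$

**Theorem 4.5 (RSS needs $\Omega(d)$ labels).** Fix $s>0$, and let $\mu=se_1$ and $\Sigma=\operatorname{diag}(1,2e^{s^2},1,\dots,1)$. There is a constant $C_s$, depending only on $s$, for which the following holds with probability at least 0.99. For all $\gamma,\gamma',\nu>0$, every minimizer of (1) has misclassification probability at least $\frac12-C_s\sqrt{m/d}$.

The proof is in Appendix F. The parameters may depend on the data. On the same mixture, MCR has expected angular error $O(\bar\Phi(s\sqrt m)+d/(nr^8))$.

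The bound stated by Saberi et al. for general mixtures becomes independent of $d$ when $\alpha=0$ and $n\to\infty$. Theorem 4.5 shows that the limiting objective has no such guarantee. We make no claim about RSS at finite $n$.

## 5 Conclusion

For symmetric two-Gaussian mixtures, the value of out-of-domain unlabeled data is determined, up to constants, by the separation, the width and the lower end of the covariance spectrum. Labels are best spent on the minor components. Our estimators are given $s$, $\ell$ and $\alpha$, and adaptation to these remains open. So does efficient attainment of the rate when $m\ll d$, where the evidence of Davis et al. suggests a computational obstacle.

## Appendix A: Auxiliary lemmas

We use the following standard facts.

- **(F1)** For $N\ge q$, the singular values of an $N\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$. Consequently the sample covariance of its rows satisfies $\mathbb E\|\hat S-I\|^2\le Cq/N$.
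- **(F2)** For $N\ge Cd$ independent isotropic vectors in $\mathbb R^d$ with sub-Gaussian norm bounded by an absolute constant, the sample second moment lies between $I/2$ and $2I$ with probability at least 0.999 (Vershynin, 2018, Theorem 4.6.1).
- **(F3)** If laws indexed by $\{\pm1\}^k$ are within total variation $1/2$ at neighboring vertices, every estimator of the vertex has worst-case expected Hamming error at least $k/4$ (Assouad's lemma; Tsybakov, 2009, Theorem 2.12).
- **(F4)** If a continuous curve of probability densities solves $\partial_\tau f_\tau+\operatorname{div}(f_\tau v_\tau)=0$, with $v_\tau$ uniformly Lipschitz and uniformly bounded in $L^2(f_\tau)$, then the flow of $v$ carries $f_0$ to $f_\tau$ (Ambrosio et al., 2008, Section 8.1).

**Lemma A.1.** Let $a,a'\ge0$, $\sigma,\sigma'\in[0,1]$ and $\eta\le1/6$. Suppose that
$$|\cos(at)e^{-\sigma^2t^2/2}-\cos(a't)e^{-\sigma'^2t^2/2}|\le\eta\qquad\text{for }0\le t\le1.$$
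Then, with $T=\min\{1,\max(a,a')\}$,
$$T^3|a-a'|\le C\eta,\qquad T^2|\sigma^2-\sigma'^2|\le C\eta,\qquad|\sigma^2-\sigma'^2|\le C\sqrt\eta.$$

*Proof.* Assume $a\ge a'$.

*Case $a\le4\pi$.* Put $t_0=1/(4\pi)$. Both functions are at least $e^{-1/2}\cos1$ on $[0,t_0]$. Hence
$$G(t)=\log\cos(a't)-\log\cos(at)+(\sigma^2-\sigma'^2)t^2/2$$
satisfies $|G|\le C\eta$ there. Let $H(x)=4\log\cos(x/2)-\log\cos x$, so that $G(t_0)-4G(t_0/2)=H(at_0)-H(a't_0)$. The Taylor coefficients of $\tan$ are nonnegative, so $H'(x)=\tan x-2\tan(x/2)\ge x^3/4$ on $[0,1]$. Therefore $a^4-a'^4\le C\eta$.

Since $\tan x\le2x$ on $[0,1]$, the bound on $G(t_0)$ also gives $|\sigma^2-\sigma'^2|\le C(\eta+a^2-a'^2)$. The claims follow because $a^3(a-a')$, $a^2(a^2-a'^2)$ and $(a^2-a'^2)^2$ are each at most $a^4-a'^4$.

*Case $a>4\pi$.* Let $t_j=(j+\frac12)\pi/a$, for $0\le j\le J$, be the zeros of $\cos(at)$ in $[0,1]$. Then $t_J\ge3/4$. The numbers $x_j=(a-a')t_j=(2j+1)x_0$ satisfy $|\sin x_j|=|\cos(a't_j)|\le2\eta$. As $x_0\le\pi/2$, we get $x_0\le\pi\eta$. If $j<J$ and $x_j\le\pi\eta$, then $x_{j+1}\le3\pi\eta\le\pi/2$, and so $x_{j+1}\le\pi\eta$. Taking $j=J$ gives $a-a'\le C\eta$.

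Some $t\in[\frac12,1]$ has $\cos(at)=1$, and there $|\cos(a't)-1|\le C\eta$. The hypothesis at this $t$ gives $|\sigma^2-\sigma'^2|\le C\eta$. ∎

**Lemma A.2.** If $W_1(P_{0,X},P_1)\le\alpha$, then $\mathbb E\,\mathcal D(P_0)^2\le Cd/n$.

*Proof.* Couple the points of $S_1$ independently with $\tilde X_j=\tilde y_j(\mu+\Sigma^{1/2}g_j)$, where $g_j$ is standard Gaussian, so that $\Delta_j=X_j'-\tilde X_j$ has $\mathbb E\|\Delta_j\|\le\alpha$. For $\|\theta\|_\Sigma\le1$,
$$\Big|\frac1n\sum_j\cos\langle\theta,\tilde X_j\rangle-\varphi_{P_0}(\theta)\Big|\le F:=\sup_{\|v\|\le1}\Big|\frac1n\sum_je^{i\langle v,g_j\rangle}-e^{-\|v\|^2/2}\Big|.$$
Symmetrization and contraction give $\mathbb EF\le C\sqrt{d/n}$. Also, $F$ is an $n^{-1/2}$-Lipschitz function of $(g_j)$, so $\operatorname{Var}F\le1/n$.

Replacing $\tilde X_j$ by $X_j'$ changes the average by at most
$$\frac1n\sum_j\min\{2,\|\theta\|\|\Delta_j\|\}\le\alpha\|\theta\|+2K_n,$$
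where $K_n$ is the Kolmogorov–Smirnov statistic of the $\|\Delta_j\|$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb EK_n^2\le1/n$. Finally, $0\le\mathcal D(P_0)\le F+2K_n$. ∎

**Lemma A.3.** Let $s_0\ge s$, let $V$ be a fixed subspace of dimension $q\ge1$, and put $e(V)=\min_{v\in V}\|w-v\|_\Sigma^2$. Then
$$\mathbb EL(\mathrm{LDA}(V))\le C\Big(e(V)+\bar\Phi(s\sqrt m)+\frac{q-1}{mr^2}\Big).$$

*Proof.* We may assume $e=e(V)\le1/2$. Let $w_V$ be the $\Sigma$-orthogonal projection of $w$ onto $V$, normalized so that $\|w_V\|_\Sigma=1$. Then $L(w_V)\le e$. In a $\Sigma$-orthonormal basis of $V$, the vectors $y_iU^\top X_i$ are $\mathcal N(s_Vw_V,I_q)$ with $s_V=s_0\sqrt{1-e}$.

If $q=1$, the output is a positive multiple of $w_V$ except with probability at most $\bar\Phi(x\sqrt{1-e})$, where $x=s\sqrt m$. By the mean value theorem this is at most $\bar\Phi(x)+e\,x\exp(-x^2/4)\le\bar\Phi(x)+Ce$.

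If $q\ge2$, we may assume $m\ge2q$. Work in the basis above. Since $L(\theta)=\frac12\big\|\theta/\|\theta\|_\Sigma-w\big\|_\Sigma^2$, we have $L(\hat\theta)\le2e+4\|\hat\theta/s_V-w_V\|^2$. When $\|\hat S-I\|\le1/2$,
$$\|\hat\theta/s_V-w_V\|\le2\|\hat S-I\|+2\|\bar Z/s_V-w_V\|.$$
Otherwise $L\le2\le8\|\hat S-I\|^2$. Conclude with (F1) and $\mathbb E\|\bar Z/s_V-w_V\|^2\le2q/(mr^2)$. ∎

## Appendix B: Upper bound in Theorem 4.1

The next lemma locates the Bayes direction of any mixture whose marginal is close to a given one.

**Lemma B.1.** Let $P_0=(\mu,\Sigma)$ and $P'=(\mu',\Sigma')$ lie in $\mathcal G(s,\ell,0)$, and put $N(\theta)=\max\{\|\theta\|_\Sigma,\|\theta\|_{\Sigma'}\}$. Suppose that for some $\varepsilon>0$,
$$|\varphi_{P_0}(\theta)-\varphi_{P'}(\theta)|\le\varepsilon+2\alpha\|\theta\|\qquad\text{whenever }N(\theta)\le1.$$
If $\rho:=\varepsilon/r^4+\beta/\ell$ is at most a small absolute constant $c_0$, then $\Sigma\preceq C(\Sigma'+\alpha^2I)$, and for $0\le k<d$,
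$$e(V_k)\le C\Big(\rho^2+\frac{\beta^2}{\lambda_{k+1}(\Sigma')+\beta\ell}\Big).$$

*Proof.* For $\theta\ne0$, Lemma A.1 applies along the segment $t\theta/N(\theta)$ with $\eta(\theta)=\varepsilon+2\alpha\|\theta\|/N(\theta)$, provided $\eta(\theta)\le1/6$.

*Step 1: comparing the norms.* If $\alpha\|v\|\le c_1N(v)$ for a small constant $c_1$, the third bound of Lemma A.1 shows that both norms of $v$ are at least $N(v)/2$. Otherwise $N(v)\le\alpha\|v\|/c_1$. In either case,
$$N(v)\le2\min\{\|v\|_\Sigma,\|v\|_{\Sigma'}\}+C\alpha\|v\|.\tag{2}$$
This proves the first claim.

*Step 2: directions near $w$.* Let $\mathcal B=\{v:\|v\|_\Sigma\le\frac12,\ \beta\|v\|\le\rho\}$ and take $\theta\in w+\mathcal B$. Then $\alpha\|\theta\|\le2r^4\rho$. By (2), $\frac12\le N(\theta)\le4$, and hence $\eta(\theta)\le9r^4\rho$. Moreover $\langle\theta,\mu\rangle=s_0\langle\theta,w\rangle_\Sigma\ge s_0/2$, so $T\ge r/8$ in Lemma A.1. That lemma gives
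$$\big||\langle\theta,\mu'\rangle|-\langle\theta,\mu\rangle\big|\le Cr\rho\le Cs_0\rho,\qquad|\theta^\top(\Sigma'-\Sigma)\theta|\le C\rho.$$
In particular, $\langle\theta,\mu'\rangle$ never vanishes on the convex set $w+\mathcal B$. Replacing $\mu'$ by $-\mu'$ does not change $V_k$, so we may assume it is positive there. Subtracting the estimates at $w+v$ and $w-v$ gives
$$|\langle v,\mu'-\mu\rangle|/s_0+|v^\top(\Sigma'-\Sigma)w|\le C\rho\qquad(v\in\mathcal B).$$

Let $s'$ be the separation of $P'$ and put $h=w-(s'/s_0)w'$. Then $\|h\|\le3/\ell$ and
$$\Sigma'h=(\Sigma'-\Sigma)w-(\mu'-\mu)/s_0.$$
Hence $|\langle v,h\rangle_{\Sigma'}|\le C\rho$ on $\mathcal B$. By homogeneity, and then by (2) and $\alpha\le\beta$, every $v\in\mathbb R^d$ satisfies
$$|\langle v,h\rangle_{\Sigma'}|\le C(\rho\|v\|_\Sigma+\beta\|v\|)\le C(\rho\|v\|_{\Sigma'}+\beta\|v\|).\tag{3}$$

*Step 3: removing the minor components.* Let $h_k$ be the Euclidean projection of $h$ onto $U_k(\Sigma')^\perp$, so that $w-h_k\in V_k$. Put $x=\|h_k\|_{\Sigma'}$. Taking $v=h_k$ in (3) gives $x^2\le C(\rho x+\beta\|h_k\|)$. We have both $\|h_k\|\le3/\ell$ and $\|h_k\|\le x/\sqrt{\lambda_{k+1}(\Sigma')}$. Therefore
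$$x^2\le C\big(\rho^2+\min\{\beta/\ell,\ \beta^2/\lambda_{k+1}(\Sigma')\}\big).$$
Finally, (2) gives $\|h_k\|_\Sigma\le2x+C\rho$. ∎

*Proof of the upper bound.* Put $Q_*=\min_kQ_k(\lambda)$ and $Q_-=d/(nr^8)+\beta^2/(\ell^2+\beta\ell)$. For every profile and every $k<d$, we have $Q_k\ge Q_-$.

If $Q_d<Q_-$, then $\hat k=d$ and $Q_*=Q_d$, and Lemma A.3 gives the result. So assume $Q_d\ge Q_-$, which implies $Q_*\ge Q_-$. We may also assume $\beta\le\ell$, since otherwise $Q_*\ge1/2$ and $L\le2$ suffices.

The pair $P_0,P'$ satisfies the displayed hypothesis of Lemma B.1 with $\varepsilon=2\mathcal D(P_0)+n^{-1/2}$. By Lemma A.2, $\mathbb E\rho^2\le CQ_-$. On the event $\rho>c_0$ we have $L\le2\le C\rho^2$.

On the event $\rho\le c_0$, the first claim of Lemma B.1 and $\alpha^2\le\beta\ell$ give $\lambda_j+\beta\ell\le C(\lambda_j'+\beta\ell)$. Thus $Q_k(\lambda')\le CQ_k(\lambda)$ for all $k$. The second claim, together with $e(V_d)=0$, gives
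$$e(V_{\hat k})+\frac{\hat k}{mr^2}\le C(\rho^2+Q_{\hat k}(\lambda'))\le C(\rho^2+Q_*).$$
Apply Lemma A.3 conditionally on $S_1$, using $\dim V_{\hat k}\le\hat k+1$, and take expectations. ∎

## Appendix C: Lower bound in Theorem 4.1

Since $W_1\le W_2$, it suffices to treat $p=2$.

**The family.** Fix $1\le k<d$, $0<t\le1/2$ and $\sigma$ such that
$$\max\{\sqrt{3\lambda_k},\,3\ell t\}\le\sigma\le3\ell.\tag{4}$$
Put
$$\omega=\sqrt{1+s^2},\qquad D=\operatorname{diag}(3\ell,\ \sigma I_k,\ 3\ell I_{d-1-k}),\qquad A=D\operatorname{diag}(\omega,1,\dots,1).$$
For a unit vector $u$, let $P^u$ be the law of $(AZ,y)$, where
$$Z=yru+(I-r^2uu^\top)^{1/2}g,\qquad g\sim\mathcal N(0,I).$$
Its separation is exactly $s$. For $z\in\{\pm t/\sqrt k\}^k$, let $u_z=(\omega,z,0)/\sqrt{\omega^2+t^2}$, $\zeta_z=(1,z,0)$ and $P_z=P^{u_z}$.

**Lemma C.1.** Each $P_z$ lies in $\mathcal G(s,\ell,\lambda)$. Under $P_z$, we have $L(\theta)\ge\frac1{18}\sin^2\angle(D\theta,\zeta_z)$, where the sine is taken to be 1 if $\theta=0$.

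*Proof.* We have $\Sigma^{-1}=A^{-1}(I+s^2u_zu_z^\top)A^{-1}$. Hence $w$ is proportional to $D^{-1}\zeta_z$, and
$$D\Sigma^{-1}D=\operatorname{diag}(1-r^2,1,\dots,1)+\frac{s^2}{\omega^2+t^2}\,\zeta_z\zeta_z^\top.$$
The scalar coefficient lies in $[\frac45r^2,r^2]$. For $x=(x_1,x')$ we have $\langle\zeta_z,x\rangle^2\ge x_1^2/2-\|x'\|^2/4$, and also $\|\zeta_z\|^2\le5/4$. So this matrix lies between $I/3$ and $3I$, that is,
$$D^2/3\preceq\Sigma\preceq3D^2.$$
By (4), $\lambda_j(\Sigma)\ge\lambda_j$ for all $j$, and $\|w\|^2\le3\big((3\ell)^{-2}+t^2/\sigma^2\big)\le\ell^{-2}$. Finally,
$$L(\theta)\ge\tfrac12\min_{a\in\mathbb R}\|a\theta-w\|_\Sigma^2\ge\tfrac1{18}\min_{a\in\mathbb R}\|aD\theta-\zeta_z\|^2/\|\zeta_z\|^2.\qquad∎$$

Let $\mathsf H$ denote the $L^2$ distance between square roots of densities. It dominates total variation, and $\mathsf H^2$ is subadditive over products.

**Lemma C.2.** For all vertices $z,z'$,
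$$\mathsf H^2(P_z,P_{z'})\le Cr^2\|z-z'\|^2,\qquad\mathsf H^2(P_{z,X},P_{z',X})\le Cr^8\|z-z'\|^2,$$
$$W_2(P_{z,X},P^{e_1}_X)\le Cr^4t\sigma.$$

*Proof.* Let $\pi_y$ be the density of $\mathcal N(yr,1-r^2)$ relative to $\mathcal N(0,1)$, and let $\bar\pi=(\pi_1+\pi_{-1})/2$. Write $\phi_d$ for the standard Gaussian density. Then $Z$ has density $\phi_d(x)\pi_y(\langle u,x\rangle)$ given $y$, and marginal density $f_u(x)=\phi_d(x)\bar\pi(\langle u,x\rangle)$.

*Scores.* Write $\xi=\langle u,Z\rangle=Y/\omega$, where $Y=sy+g_1$ and $g_1$ is standard normal. Direct differentiation gives
$$(\log\pi_y)'(\xi)=yr-\frac{s^2g_1}\omega,\qquad\psi(\xi):=(\log\bar\pi)'(\xi)=s\omega\Big(\tanh(sY)-\frac{sY}{\omega^2}\Big).$$
The first score has second moment $s^2=\omega^2r^2$. The second is its conditional expectation given $\xi$, so $\mathbb E\psi^2\le s^2$. For $s\le1$ we use instead $|\tanh(sY)-sY/\omega^2|\le s^3(|Y|^3/3+|Y|)$. Together these give, for all $s$,
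$$\mathbb E\psi(\xi)^2\le C\omega^2r^8.\tag{5}$$

*Hellinger distances.* Move $u$ along a great circle with unit velocity $\dot u$. The variable $\langle\dot u,Z\rangle$ is standard normal and independent of $(y,\xi)$. The Fisher information along the path is therefore $\omega^2r^2$ for $(Z,y)$ and $\mathbb E\psi^2$ for $Z$. The distance $\mathsf H$ is at most half the path length times the square root of the information. The arc from $u_z$ to $u_{z'}$ has length at most $\pi\|z-z'\|/(2\omega)$, which proves the first two bounds.

*Transport.* Take $u=\cos\tau\,e_1+\sin\tau\,(0,z/t,0)$ for $0\le\tau\le\tau_1=\arctan(t/\omega)$. This path ends at $u_z$. Put $v_\tau(x)=\psi(\langle u,x\rangle)\dot u$. Since $\dot u\perp u$,
$$\operatorname{div}(f_uv_\tau)=-\phi_d(x)\,\bar\pi'(\langle u,x\rangle)\langle\dot u,x\rangle=-\partial_\tau f_u.$$
The function $\psi$ is Lipschitz, so by (F4) the flow of $v$ couples $f_{e_1}$ with $f_{u_z}$. Along the path,
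$$\|A\dot u\|\le3\ell\omega\sin\tau+\sigma\le3\ell t+\sigma\le2\sigma.$$
Minkowski's inequality and (5) give $W_2\le\tau_1\cdot2\sigma\cdot C\omega r^4\le Cr^4t\sigma$. ∎

**Reduction to the cube.** Given $\hat\theta$, let $\hat z$ minimize $\sin\angle(D\hat\theta,\zeta_z)$. The sine of the angle is a metric on lines, and $\sin\angle(\zeta_z,\zeta_{z'})\ge\|z-z'\|/2$. By Lemma C.1, $L(\hat\theta)\ge c\|\hat z-z\|^2$ under $P_z$. Each wrong coordinate contributes $4t^2/k$ to this squared distance. By (F3), we get $\mathfrak M_2\ge ct^2$ whenever the laws of $(S_0,S_1)$ at neighboring vertices satisfy $\mathsf H^2\le1/4$. We apply this twice.

**Sampling error.** Take $k=d-1$, $\sigma=3\ell$ and $P_1=P_{z,X}$. Neighbors satisfy $\mathsf H^2\le C(mr^2+nr^8)t^2/k$. Hence
$$\mathfrak M_2\ge c\min\{1,\ Q_d,\ d/(nr^8)\}.\tag{6}$$

**Shift error.** Let $\alpha>0$ and $\bar\beta=\min\{\beta,\ell\}$. For $1\le k<d$ and a small constant $c_2$, take
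$$\sigma^2=3(\lambda_k+\bar\beta\ell),\qquad t^2=c_2\min\Big\{\frac k{mr^2},\ \frac{\bar\beta^2}{\lambda_k+\bar\beta\ell}\Big\}.$$
Then $t^2\le c_2\bar\beta/\ell$ and $\sigma^2\le6\ell^2$, so (4) holds. Also $t\sigma\le\sqrt{3c_2}\,\beta$. By Lemma C.2, the single distribution $P_1=P_X^{e_1}$ is within $\alpha$ of every $P_{z,X}$.

With this choice, $S_1$ carries no information about $z$, and neighbors satisfy $\mathsf H^2\le Cmr^2t^2/k\le1/4$. Define
$$B_k=\frac{\beta^2}{\lambda_k+\beta\ell},\qquad T_k=\min\Big\{\frac k{mr^2},B_k\Big\}.$$
Since $\bar\beta^2/(\lambda_k+\bar\beta\ell)\ge\min\{\frac12,B_k\}$, we obtain
$$\mathfrak M_2\ge c\min\{1,T_k\}.\tag{7}$$
This is trivial when $\alpha=0$. It extends to $k=d$ because $T_d\le2T_{d-1}$.

**Combining the bounds.** Let $J$ be the largest $j\le d$ with $j/(mr^2)\le B_j$, or $J=0$ if there is none. Put $T_0=0$. If $J=d$, then $T_d=Q_d$. Otherwise $Q_J=d/(nr^8)+T_J+T_{J+1}$. In both cases, (6) and (7) give $\mathfrak M_2\ge c\min\{1,Q_0,\dots,Q_d\}$.

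**Sign error.** The two mixtures $(\pm s\ell e_1,\ell^2I)$ belong to the class and have the same marginal, which we take as $P_1$. Their losses sum to 2 at every $\theta$. The two laws of $S_0$ are at total variation distance $1-2\bar\Phi(s\sqrt m)$. Therefore $\mathfrak M_2\ge2\bar\Phi(s\sqrt m)$, which completes the proof. ∎

## Appendix D: Proofs of the corollaries

For a constant profile, $Q_0\le Q_k$ for all $k<d$. Also, $\alpha^2/(\lambda_1+\alpha\ell)\asymp\min\{\alpha^2/\lambda_1,\alpha/\ell\}$. Corollary 4.2 follows from Theorem 4.1.

For Corollary 4.3, the supervised rate follows from Lemma A.3 with $V=\mathbb R^d$, the inequality $\bar\Phi(x)\le x^{-2}$, and the proof of (6) with $n=0$.

For the unsupervised upper bound, output $w'$. Its loss is at most $e(V_0)$. As in Appendix B, Lemmas A.2 and B.1 give $\mathbb E\,e(V_0)\le CQ_0$. The bound of Lemma C.1 does not depend on the sign of $\theta$, so the proofs of (6) and of (7) at $k=1$, with $m=0$, give the matching lower bound.

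For $k<d$ we have $Q_k\ge d/(nr^8)+\frac12\min\{1,\beta/\ell\}^2$, while $Q_0\le d/(nr^8)+\beta/\ell$. Hence $Q_k\ge\frac14\min\{1,Q_0\}^2$, which proves the inequality. In the example, $Q_0\asymp Q_d\asymp1/d$ and $Q_1\asymp1/d^2$. ∎

## Appendix E: Proof of Theorem 4.4

We may assume $n\ge Cd$ and $\beta\le\ell$, since otherwise $Q_k\ge c$. We use finitely many events, each obtained from (F2) or Markov's inequality. The constants are chosen so that all of them hold together with probability at least 0.95.

Let $M=\Sigma+\mu\mu^\top$ and $b=M^{-1}\mu=s_0w/(1+s_0^2)$. Then $r_0:=\|b\|_M$ lies in $[r,\min\{1,2r\}]$, and $\|b\|\le2r/\ell$. The vector $M^{-1/2}X$ is isotropic with absolutely bounded sub-Gaussian norm. Consequently, if $\mathbb E[XR]=0$ and $\mathbb ER^4\le C$, then $N$ independent copies satisfy
$$\mathbb E\Big\|M^{-1/2}\frac1N\sum_iX_iR_i\Big\|^2\le\frac{Cd}N.\tag{8}$$

**The initial classifier.** The vector $b$ is feasible in Step 1. The first-order optimality condition, (F2), and (8) with $R=y-\langle b,X\rangle$ give $\|\hat b-b\|_M\le C\sqrt{d/m}\le r/2$. Therefore $\|\theta_0\|\le1/\ell$, $\|\theta_0\|_M\le5/4$, and
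$$a:=\langle\theta_0,\mu\rangle=\langle\theta_0,b\rangle_M\in[r/4,\ 5r_0/4].$$
Condition on $\theta_0$. Gaussian integration by parts gives
$$\mathbb E[X\sin\langle\theta_0,X\rangle]=M(\kappa b+\kappa'\theta_0),$$
$$\kappa=e^{-\|\theta_0\|_\Sigma^2/2}(\sin a-a\cos a),\qquad\kappa'=e^{-\|\theta_0\|_\Sigma^2/2}\cos a.$$
Since $\sin a-a\cos a=\int_0^ax\sin x\,dx$ and $a\le5/4$, we have $\kappa\asymp r^3$. The residual
$$R(x)=\sin\langle\theta_0,x\rangle-\langle\kappa b+\kappa'\theta_0,x\rangle$$
is $(C/\ell)$-Lipschitz and satisfies the hypotheses of (8).

**The ridge step.** Couple $X_j'=\tilde X_j+\Delta_j$ with $\tilde X_j\sim P_{0,X}$ and $\mathbb E\|\Delta_j\|^2\le\alpha^2$. On our events, $\frac1n\sum_j\|\Delta_j\|^2\le C\alpha^2$ and $\frac1n\sum_jR(\tilde X_j)^2\le C$. By (F2) and $\alpha^2\le\beta\ell$, we have $M\preceq C\Gamma$. In particular, $\lambda_{k+1}(\Gamma)\ge c(\lambda_{k+1}+\beta\ell)$.

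Define $h=\Gamma^{-1}\hat g-\kappa'\theta_0+\kappa'\beta\ell\,\Gamma^{-1}\theta_0-\kappa b$. Then $\kappa b+h\in V$, and
$$\Gamma h=\frac1n\sum_jX_j'R(X_j')-\kappa\beta\ell\,b,\qquad\|\kappa\beta\ell\,b\|\le C\alpha.$$
Expand each summand as
$$X_j'R(X_j')=\tilde X_jR(\tilde X_j)+\Delta_jR(\tilde X_j)+X_j'\big(R(X_j')-R(\tilde X_j)\big).$$
Apply (8) to the first term and the Cauchy–Schwarz inequality to the other two. For every $v$, this gives
$$|\langle v,h\rangle_\Gamma|\le C\big(\sqrt{d/n}+\alpha/\ell\big)\|v\|_\Gamma+C\alpha\|v\|.$$
Take $v=h_k$, the projection of $h$ onto $U_k(\Gamma)^\perp$. Since $\lambda_{k+1}+\beta\ell\le2\ell^2$,
$$\|h_k\|_\Sigma^2\le C\|h_k\|_\Gamma^2\le C\Big(\frac dn+\frac{\alpha^2}{\lambda_{k+1}+\beta\ell}\Big)\le Cr^8Q_k.$$
Now $\kappa b+h_k\in V$, and $\kappa b$ is a multiple of $w$ with $\|\kappa b\|_\Sigma^2\ge cr^8/(1+s^2)$. Hence $e(V)\le C(1+s^2)Q_k$. Since $\dim V\le k+3$, Lemma A.3 on the second half of $S_0$ and Markov's inequality finish the proof. ∎

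## Appendix F: Proof of Theorem 4.5

Put $K=2e^{s^2}$. We may assume that $m/d$ is smaller than a constant depending on $s$. Write the labeled feature matrix as $[E\ \ G]$, where $E$ consists of the first two columns. By (F1), with probability at least 0.99 we have $\|E\|\le C_s'\sqrt m$, and $G$ has a right inverse $G^+$ with $\|G^+\|\le2/\sqrt d$.

Let $\theta=(\theta_1,\theta_2,\theta_\perp)$ be a unit vector with $|\theta_1|>C_s''\sqrt{m/d}$, for a large $C_s''$. We construct a unit vector with the same labeled margins and a strictly smaller penalty.

**Keeping the margins.** For $x$ with the sign of $\theta_2$ (either sign if $\theta_2=0$) and $|x|\le2|\theta_1|$, let
$$\theta(x)=(0,\ \theta_2+x,\ \theta_\perp+v),\qquad v=G^+E\,(\theta_1,-x)^\top.$$
Then $\langle\theta(x),X_i\rangle=\langle\theta,X_i\rangle$ for all $i$. Also $\|v\|\le\theta_1^2/6$, so $\|\theta_\perp+v\|^2$ differs from $\|\theta_\perp\|^2$ by at most $\theta_1^2/2$. It follows that $\|\theta(0)\|<1$, while $\|\theta(x)\|>1$ at $|x|=2|\theta_1|$. Some $\theta'=\theta(x)$ is therefore a unit vector, and it satisfies $\theta_2'^2-\theta_2^2\ge\theta_1^2/2$.

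**Lowering the penalty.** The law of $\langle\theta,X\rangle$ is the equal mixture of $\mathcal N(\pm a,\sigma^2)$, where $a=s\theta_1$ and $\sigma^2=1+(K-1)\theta_2^2$. The law of $\langle\theta',X\rangle$ is $\mathcal N(0,\sigma'^2)$, where
$$\sigma'^2\ge\sigma^2+\tfrac{K-1}2\theta_1^2>\sigma^2+(e^{s^2}-1)\theta_1^2\ge\sigma^2e^{a^2/\sigma^2}.$$
The last step uses convexity of the exponential and $\theta_1^2/\sigma^2\le1$. The logarithm of the ratio of the two densities at $t$ is
$$\log\frac{\sigma'}\sigma-\frac{a^2}{2\sigma^2}+\log\cosh\frac{at}{\sigma^2}-\frac{t^2}2\Big(\frac1{\sigma^2}-\frac1{\sigma'^2}\Big).$$
This function is positive at 0, concave in $t^2$, and tends to $-\infty$. It therefore changes sign exactly once on $(0,\infty)$. Consequently,
$$\mathbb P(|\langle\theta,X\rangle|\le t)>\mathbb P(|\langle\theta',X\rangle|\le t)\qquad\text{for all }t>0.$$
Since $f_{\gamma'}$ is nonincreasing and nonconstant on $(0,\infty)$, the objective (1) is strictly smaller at $\theta'$ for all $\gamma,\gamma',\nu>0$.

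Every minimizer thus has $|\theta_1|\le C_s''\sqrt{m/d}$. Its misclassification probability is $\bar\Phi(s\theta_1/\sigma)\ge\frac12-s|\theta_1|$, as claimed. ∎
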